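\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\vrad}{{\rm vrad}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}

\begin{document}
\small

\title{\bf On the largest depth region inside a log-concave random polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $K_N$ be the convex hull of $N$ independent random points with distribution $\mu$ in $\R^n$, and let $T_p(\mu)$ be the set of points whose half-space depth is at least $e^{-p}$. Pafis and Tziotziou proved that, for $\beta\in(0,1)$ and $N\gr c(\beta)n$, the polytope $K_N$ contains $T_{\beta\ln(N/n)}(\mu)$ with high probability. We determine how far this can be improved when $\mu$ is log-concave. For every such measure and every $3\ls p\ls n$, the threshold for the inclusion $K_N\supseteq T_p(\mu)$ is
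$$N=\big(\tfrac12\ln p+\ln\ln p+O(1)\big)\,ne^p,$$
where the error term is bounded by an absolute constant. The main point is the lower bound, which holds for each individual log-concave measure, symmetric or not. It follows that if $N\ls e^n$ and $N/n\to\infty$ then, with high probability, the largest level $p$ for which the inclusion holds is $\ln\frac Nn-\ln\ln\ln\frac Nn+\ln2+o(1)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{section-1}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X_1,X_2,\ldots$ be independent random vectors in $\R^n$ with common distribution $\mu$, and set $K_N={\rm conv}\{X_1,\ldots,X_N\}$. We are interested in deterministic convex bodies that lie inside $K_N$ with high probability. For Gaussian vectors, Gluskin \cite{Gluskin} showed that the symmetric convex hull of the sample contains a ball of radius $c\sqrt{\ln(N/n)}$ when $N\gr Cn$. Analogous inclusions were obtained for vectors with independent subgaussian coordinates in \cite{LPRT}, for log-concave vectors in \cite{DGT} and for heavy-tailed vectors in \cite{GKKMR}.

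These results have a common formulation in terms of Tukey's half-space depth and its level sets,
$$\varphi_\mu(x)=\inf\{\mu(H):H\hbox{ is a closed half-space and }x\in H\},\qquad T_p(\mu)=\{x\in\R^n:\varphi_\mu(x)\gr e^{-p}\}.$$
Hayakawa, Lyons and Oberhauser \cite{HLO} proved that a \emph{given point} of $T_p(\mu)$ belongs to $K_N$ with probability greater than $1-2^{-n}$ as soon as $N\gr3ne^p$. For symmetric $\mu$ they deduced that $12ne^p$ points are enough for the inclusion $K_N\supseteq\frac12T_p(\mu)$ to hold with high probability. Pafis and Tziotziou \cite{PT} obtained an inclusion that needs neither the symmetry nor the factor $\frac12$.

\begin{theorem}[Pafis--Tziotziou]\label{th:PT}
Let $\beta\in(0,1)$ and $N\gr c(\beta)n$. For any Borel probability measure $\mu$ on $\R^n$, the inclusion $K_N\supseteq T_{\beta\ln(N/n)}(\mu)$ fails with probability less than $\exp(-\frac12N^{1-\beta}n^\beta)$.
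\end{theorem}

Their proof uses the $\varepsilon$-net theorem \cite{KPW}, in a form taken from Nasz\'odi \cite{Naszodi}, which shows that $Cnpe^p$ points suffice for $K_N\supseteq T_p(\mu)$ when $p$ is large. This exceeds the cost of a single point by a factor $p$. It is then natural to ask whether one may take $\beta=1$ in Theorem~\ref{th:PT}, perhaps after subtracting a constant from the level, at least for well-behaved measures.

In fixed dimension, the inclusion of the region of depth $C_n\ln N/N$ goes back to B\'ar\'any and Dalla \cite{BD} and to Vu \cite{Vu}; for general measures and the necessity of the logarithm see \cite{BFGHR}. Cap coverings and face numbers for log-concave measures have recently been studied by Pafis \cite{Pafis-caps,Pafis-doubling}, with constants that depend on $n$. In high dimensions, the closest result that we know concerns the Gaussian measure. There $T_p(\mu)$ is a ball, and the threshold for the inclusion is the capacity of the spherical perceptron with negative margin. Montanari, Zhong and Zhou \cite{MZZ} showed, in our notation, that it equals $(\frac12+o(1))ne^p\ln p$ when first $n\to\infty$ and then $p\to\infty$. For a related problem, Bukh, Gao, Liu, Pikhurko and Sun \cite{BGLPS} proved that random translates of any convex body in $\R^n$ need density at least $(\frac12-o(1))n\ln n$ in order to form a covering, and that this is sharp for the ball.

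\smallskip

\textbf{Our contribution.} We show that the answer to the question above is negative for \emph{every} log-concave measure, in the range $N\ls e^n$, and we find the exact loss. For $p\gr3$ let
$$\lambda_p=\tfrac12\ln p+\ln\ln p.$$
Our main result is the following lower bound.

\begin{theorem}\label{th:lower}
There is an absolute constant $C>0$ with the following property. If $\mu$ is a log-concave probability measure on $\R^n$, $3\ls p\ls n$ and $1\ls N\ls(\lambda_p-C)\,ne^p$, then
$$\PP\big(K_N\supseteq T_p(\mu)\big)\ls\exp(-n^{1/100}).$$
\end{theorem}

The statement is void when $p$ is below an absolute constant, and we have not tried to optimize the exponent $1/100$. On the other hand, both terms of $\lambda_p$ are optimal, again for every log-concave measure.

\begin{theorem}\label{th:upper}
There is an absolute constant $C>0$ with the following property. If $\mu$ is a log-concave probability measure on $\R^n$, $3\ls p\ls n$, $u\gr C$ and $N\gr(\lambda_p+u)\,ne^p$, then
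$$\PP\big(K_N\supseteq T_p(\mu)\big)\gr1-e^{-un/2}.$$
\end{theorem}

Thus, for log-concave measures and $p\ls n$, the factor $p$ of the $\varepsilon$-net theorem must be replaced by $\lambda_p+O(1)$. To this precision the threshold is the same for the Gaussian measure, the cube and the simplex. As far as we know, the term $\ln\ln p$ is new even in the Gaussian case. For a given $N$, the two theorems determine the depth of the deepest point that $K_N$ misses.

\begin{corollary}\label{cor:depth}
Let $\mu$ be a log-concave probability measure on $\R^n$ and let $Cn\ls N\ls e^n$, where $C$ is a large absolute constant. With probability at least $1-2\exp(-n^{1/100})$,
$$\left|\frac Nn\,\sup_{x\notin K_N}\varphi_\mu(x)-\frac12\ln\ln\frac Nn-\ln\ln\ln\frac Nn\right|\ls C.$$
On this event, the largest $p$ with $T_p(\mu)\subseteq K_N$ is $\ln\frac Nn-\ln\ln\ln\frac Nn+\ln2+o(1)$ as $N/n\to\infty$.
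\end{corollary}

To prove Theorem~\ref{th:lower} it is not enough to find a half-space of measure $e^{-p}$ that avoids the sample: the half-space must also meet $T_p(\mu)$. For symmetric log-concave measures this is automatic (see \cite{MR,Bobkov}), but it fails already for a triangle. Our main geometric step shows that the half-spaces which do meet $T_p(\mu)$ are plentiful and rarely overlap.

\begin{theorem}\label{th:overlap}
Let $\mu$ be a log-concave probability measure on $\R^n$ whose density is a positive Schwartz function, and let $p_0\ls p\ls n$. There is a random closed half-space $H'$, with $\mu(H')=e^{-p}$ and $H'\cap T_p(\mu)\neq\varnothing$, such that every closed half-space $H$ with $\mu(H)=e^{-p}$ satisfies
\begin{align}
\PP\big(\mu(H\cap H')\gr(1-s)e^{-p}\big)&\ls(C/\sqrt p)^n\,s^{n-1}, &&0<s\ls\tfrac12,\label{eq:near}\\
\PP\big(\mu(H\cap H')\gr e^{-p-q}\big)&\ls\big(C\sqrt{q/p}\big)^n, &&1\ls q\ls p.\label{eq:far}
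\end{align}
Here $p_0$ and $C$ are absolute constants.
\end{theorem}

Section~\ref{section-3} contains two volume estimates and the proof of Theorem~\ref{th:upper}, which counts facets. Theorem~\ref{th:overlap} is proved in Section~\ref{section-4}. In Section~\ref{section-5} it enters a second moment computation, where the factor $p^{-n/2}$ in \eqref{eq:near} produces the term $\frac12\ln p$ and the factor $s^{n-1}$ produces $\ln\ln p$. This gives an empty half-space with a probability that may be small, and we amplify it by concentration of measure. Following a second moment bound by a concentration inequality is an idea of Frieze \cite{Frieze}; see also \cite{MZZ}.

Background on log-concave measures can be found in \cite{BGVV}, and on integral geometry in \cite{SW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and background information}\label{section-2}
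%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Euclidean norm is $|\cdot|$, the unit ball $B_2^n$ has volume $\omega_n$, and $\sigma$ is the uniform probability measure on $S^{n-1}$. We put $\vrad(K)=(\vol_n(K)/\omega_n)^{1/n}$, $H(s,\theta)=\{x:\langle x,\theta\rangle=s\}$ and $a_+=\max\{a,0\}$. The symbols $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence. The absolute constant $p_0$ will be increased finitely many times. Since $p\ls n$ throughout, $n$ is large whenever $p$ is, and factors $e^{Cp}$ can be absorbed in $C^n$.

A probability measure $\nu$ on $\R^k$ is called log-concave if it has a log-concave density $f_\nu$, and isotropic if its barycenter ${\rm bar}(\nu)$ is $0$ and its covariance matrix $\Cov(\nu)$ is the identity. Log-concavity is preserved by marginals, convolutions and conditioning on convex sets of positive measure. On the line, the distribution function and the tail function of a log-concave measure are log-concave. Hence $\varphi_\nu$, being an infimum of log-concave functions, is log-concave. Our theorems are affinely invariant, so it suffices to prove them for isotropic measures.

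Let $\nu$ be log-concave on $\R^k$, with entropy $h(\nu)=-\int f_\nu\ln f_\nu$. We use the inequalities
\begin{gather}
\|f_\nu\|_\infty\sqrt{\det\Cov(\nu)}\ls C^k,\label{eq:slicing}\\
\|f_\nu\|_\infty^{-1}\ls e^{h(\nu)}\ls(2\pi e)^{k/2}\sqrt{\det\Cov(\nu)},\label{eq:entropy}\\
f_\nu({\rm bar}(\nu))\gr e^{-k}\|f_\nu\|_\infty.\label{eq:fradelizi}
\end{gather}
The first is the slicing theorem of Klartag and Lehec \cite{KL}, which builds on work of Guan \cite{Guan}. The second holds because Gaussian measures maximize entropy for a given covariance, and the third is due to Fradelizi \cite{Fradelizi}. Gr\"unbaum's lemma \cite[Lemma~2.2.6]{BGVV} states that $\varphi_\nu({\rm bar}(\nu))\gr1/e$. We also need the fact that an isotropic log-concave density on $\R^2$ is at least $c$ on the disc $cB_2^2$; see \cite[Theorem~5.14]{LV}.

Let $\Lambda_\nu(\eta)=\ln\int e^{\langle\eta,x\rangle}d\nu(x)$, let $\Lambda_\nu^*$ be its Legendre transform, and set $B_q(\nu)=\{\Lambda_\nu^*\ls q\}$. Let $Z_q^+(\nu)$ be the convex body with support function $y\mapsto\|\langle\cdot,y\rangle_+\|_{L^q(\nu)}$. If $\nu$ is isotropic and log-concave on $\R^n$ then, by \cite[Section~4]{PT},
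$$Z_q^+(\nu)\subseteq2T_{Cq}(\nu)\quad\hbox{and}\quad T_q(\nu)\subseteq B_q(\nu)\subseteq2Z_{Cq}^+(\nu),\qquad q\gr1,$$
and $Z^+_{q'}(\nu)\subseteq C\frac{q'}qZ_q^+(\nu)$ for $q'\gr q\gr1$. Moreover, $c\sqrt q\ls\vrad(Z_q^+(\nu))\ls C\sqrt q$ for $1\ls q\ls n$. The upper bound is a theorem of Paouris \cite{Paouris}, and the lower bound is \cite[Theorem~1.5]{PT} combined with \eqref{eq:slicing}. Since $Z_2^+(\nu)\subseteq B_2^n$, these facts give
\begin{align}
\vrad(B_q(\nu))&\ls C\sqrt q, &&1\ls q\ls3n,\label{eq:vol-B}\\
\vrad(T_q(\nu))&\gr c\sqrt q, &&p_0\ls q\ls n,\label{eq:vol-T}\\
T_q(\nu)&\subseteq Cq\,B_2^n, &&q\gr1.\label{eq:radius}
\end{align}

Three probabilistic results will be used in Section~\ref{section-5}.
\begin{enumerate}
\item[(P1)] \cite[Corollary~3]{BLM}. Let $Z$ be an integrable function of independent variables $X_1,\ldots,X_N$, bounded from above, and let $Z^{(i)}$ be obtained by replacing $X_i$ with an independent copy. If $\sum_i\E[(Z-Z^{(i)})_+^2\mid X_1,\ldots,X_N]\ls v$ almost surely, then $\PP(Z\gr\E Z+u)\ls e^{-u^2/(4v)}$ for all $u\gr0$.
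\item[(P2)] The Burkholder--Rosenthal inequality; see \cite{Hitczenko} for the constant. If $(d_i)$ is a martingale difference sequence and $\E_i$ are the corresponding conditional expectations, then for $k\gr2$,
$$\Big\|\sum_id_i\Big\|_k\ls Ck\,\Big\|\Big(\sum_i\E_{i-1}d_i^2\Big)^{1/2}\Big\|_k+Ck\,\Big(\sum_i\E|d_i|^k\Big)^{1/k}.$$
\item[(P3)] \cite[Theorem~3.6]{ALPT}. If $\mu$ is isotropic and log-concave on $\R^n$ and $m\ls N\ls e^{\sqrt n}$ then, with probability at least $1-e^{-c\sqrt n}$, every $a\in\R^N$ with at most $m$ non-zero coordinates satisfies $|\sum_ia_iX_i|\ls C\big(\sqrt n+\sqrt m\ln(2N/m)\big)|a|$.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Half-spaces of small measure and the upper bound}\label{section-3}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on $\mu$ is an isotropic log-concave probability measure on $\R^n$ with density $f$, and $3\ls p\ls n$. By \eqref{eq:slicing}--\eqref{eq:fradelizi} we have $c^n\ls f(0)\ls\|f\|_\infty\ls C^n$. For $\theta\in S^{n-1}$ let
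$$g_\theta(s)=\int_{H(s,\theta)}f\qquad\hbox{and}\qquad\Psi_\theta(s)=\int_s^\infty g_\theta.$$
Define $t(\theta)$ by $\Psi_\theta(t(\theta))=e^{-p}$, and set
$$r(\theta)=e^pg_\theta(t(\theta)),\qquad\ell_\theta(x)=r(\theta)\big(\langle x,\theta\rangle-t(\theta)\big),\qquad H_\theta=\{\ell_\theta\gr0\}.$$
The sets $H_\theta$ are exactly the closed half-spaces of measure $e^{-p}$. We write $b_\theta$ for the barycenter of the conditional measure $\mu(\,\cdot\mid H_\theta)$. The next lemma explains the normalization of $\ell_\theta$.

\begin{lemma}\label{lem:normal}
For every $\theta\in S^{n-1}$ the following hold.
\begin{enumerate}
\item[{\rm(i)}] $\mu(\ell_\theta\gr u)\ls e^{-p-u}$ for all $u\in\R$, and $g_\theta(s)\ls r(\theta)\Psi_\theta(s)$ for all $s\ls t(\theta)$.
\item[{\rm(ii)}] $\ell_\theta(b_\theta)\gr\frac14$ and $\varphi_\mu(b_\theta)\gr e^{-p-1}$.
\end{enumerate}
\end{lemma}

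\begin{proof}
The function $\ln\Psi_\theta$ is concave and has derivative $-r(\theta)$ at $t(\theta)$. This gives (i). Since $1-\Psi_\theta$ is log-concave, $g_\theta/(1-\Psi_\theta)$ is non-increasing on $[t(\theta),\infty)$. So $g_\theta\ls g_\theta(t(\theta))/(1-e^{-p})$ on this half-line (compare \cite[Lemma~3.4]{Pafis-caps}). Under $\mu(\,\cdot\mid H_\theta)$ the variable $\ell_\theta$ is therefore non-negative with density at most $2$, and its mean is at least $\frac14$. The last assertion is Gr\"unbaum's lemma for $\mu(\,\cdot\mid H_\theta)$.
\end{proof}

When $g_\theta(s)>0$, let $\mu_{\theta,s}$ be the probability measure on $H(s,\theta)$ with density $f/g_\theta(s)$, and let $\Sigma_{\theta,s}$ be its covariance operator, which acts on $\theta^\perp$.

\begin{lemma}\label{lem:section}
If $g_\theta(s)>0$ then $\sqrt{\det\Sigma_{\theta,s}}\ls C^n/g_\theta(s)$.
\end{lemma}

\begin{proof}
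Log-concavity gives $\sqrt{f(x)f(0)}\ls f(x/2)$, and \eqref{eq:slicing} with $k=1$ gives $g_\theta\ls C$. Hence
$$\int_{H(s,\theta)}\sqrt f\ls2^{n-1}f(0)^{-1/2}g_\theta(s/2)\ls C^n.$$
If $M$ is the supremum of $f$ on $H(s,\theta)$, it follows that $g_\theta(s)^2\ls C^nM$. Applying \eqref{eq:slicing} to $\mu_{\theta,s}$ we obtain $\sqrt{\det\Sigma_{\theta,s}}\ls C^ng_\theta(s)/M$, and the lemma follows.
\end{proof}

Our second estimate uses $\nabla\Lambda_\nu$ as a change of variables, a device of Klartag \cite{Klartag} that was developed further in \cite{KM}.

\begin{lemma}\label{lem:slopes}
Let $\nu$ be a log-concave probability measure on $\R^n$ and let $1\ls q\ls n$. Suppose that every point of a Borel set $W\subseteq\R^n$ is the gradient of an affine function $\ell$ such that
\begin{equation}\label{eq:slopes}
\nu(\ell\gr0)\gr e^{-q}\qquad\hbox{and}\qquad\nu(\ell\gr u)\ls e^{-u}\quad\hbox{for all }u>0.
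\end{equation}
Then $\vol_n(W)\ls(C\sqrt q)^n\omega_n\|f_\nu\|_\infty$.
\end{lemma}

\begin{proof}
An affine change of variables multiplies $\vol_n(W)$ and $\|f_\nu\|_\infty$ by the same factor. We may thus assume that $\nu$ is isotropic, so that $c^n\ls\|f_\nu\|_\infty\ls C^n$. Write $\Lambda=\Lambda_\nu$.

Let $\xi\in W$ be the gradient of $\ell$ and put $\psi(s)=\ln\int e^{s\ell}d\nu=\Lambda(s\xi)+s\ell(0)$. By \eqref{eq:slopes} we have $\psi(\frac14)\gr-q$ and $\psi(\frac12)\ls\ln2$. Since $\Lambda$ is finite near $0$ and at $\xi/2$, the point $\eta=\xi/4$ lies in the interior of $\{\Lambda<\infty\}$, where $\Lambda$ is smooth and strictly convex. By the convexity of $\psi$,
$$D:=\langle\eta,\nabla\Lambda(\eta)\rangle-\Lambda(\eta)=\tfrac14\psi'(\tfrac14)-\psi(\tfrac14)\ls\psi(\tfrac12)-2\psi(\tfrac14)\ls3q.$$
As $D=\Lambda^*(\nabla\Lambda(\eta))$, we get $\nabla\Lambda(\eta)\in B_{3q}(\nu)$.

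The measure $\nu_\eta$ with density $e^{\langle\eta,x\rangle-\Lambda(\eta)}f_\nu(x)$ has covariance $\nabla^2\Lambda(\eta)$, and
$$h(\nu_\eta)=-D-\int\ln f_\nu\,d\nu_\eta\gr-3q-\ln\|f_\nu\|_\infty\gr-Cn.$$
By \eqref{eq:entropy}, $\det\nabla^2\Lambda(\eta)\gr c^n$. So $\nabla\Lambda$ maps $\frac14W$ injectively into $B_{3q}(\nu)$ with Jacobian at least $c^n$, and \eqref{eq:vol-B} completes the proof.
\end{proof}

We measure Borel sets of directions $E\subseteq S^{n-1}$ by
\begin{equation}\label{eq:tau}
\tau(E)=\int_Er(\theta)^n\,d\sigma(\theta)=\frac1{\omega_n}\vol_n\big(\{a\nabla\ell_\theta:\theta\in E,\ 0<a\ls1\}\big).
\end{equation}
By Lemma~\ref{lem:normal}, the functions $a\ell_\theta$, $0<a\ls1$, satisfy \eqref{eq:slopes} with $\nu=\mu$ and $q=p$. Therefore
\begin{equation}\label{eq:tau-total}
\tau(S^{n-1})\ls(C\sqrt p)^n.
\end{equation}

\begin{proof}[Proof of Theorem~$\ref{th:upper}$]
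Write $\varepsilon=e^{-p}$ and $N=\lambda n/\varepsilon$, where $\lambda\gr2$. Almost surely $K_N$ is an $n$-dimensional simplicial polytope. If some point of $T_p(\mu)$ is not in $K_N$, then it lies beyond a facet of $K_N$, and the half-space beyond this facet has measure at least $\varepsilon$. Let $Q$ be the expected number of facets with this last property, so that $\PP(K_N\not\supseteq T_p(\mu))\ls Q$.

By the affine Blaschke--Petkantschin formula \cite[Theorem~7.2.7]{SW},
$$Q=\binom Nn\,n\omega_n\int_{S^{n-1}}\int_{-\infty}^{t(\theta)}(1-\Psi_\theta(s))^{N-n}\,g_\theta(s)^n\,\E\Delta_{\theta,s}\,ds\,d\sigma(\theta),$$
where $\Delta_{\theta,s}=(n-1)!\,\vol_{n-1}({\rm conv}\{Y_1,\ldots,Y_n\})$ and the $Y_i$ are independent with distribution $\mu_{\theta,s}$. In orthonormal coordinates on $H(s,\theta)$, $\Delta_{\theta,s}$ is the absolute value of the determinant with rows $(Y_i,1)$. Expanding its square, we see that $\E\Delta_{\theta,s}^2=n!\det\Sigma_{\theta,s}$. Lemmas~\ref{lem:section} and~\ref{lem:normal} now give, for $s\ls t(\theta)$,
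$$g_\theta(s)^n\,\E\Delta_{\theta,s}\ls C^n\sqrt{n!}\,g_\theta(s)^{n-1}\ls C^n\sqrt{n!}\,r(\theta)^{n-2}\,\Psi_\theta(s)^{n-2}g_\theta(s).$$
We have $n\omega_n\sqrt{n!}\ls C^n$, and $\int r^{n-2}d\sigma\ls(C\sqrt p)^n$ by \eqref{eq:tau-total} and H\"older's inequality. After the substitution $y=\Psi_\theta(s)$ we arrive at
$$Q\ls(C\sqrt p)^n\binom Nn\int_\varepsilon^1y^{n-2}e^{-(N-n)y}\,dy.$$
The integrand is decreasing, because $(N-n)\varepsilon\gr(\lambda-1)n\gr n$. Using $\binom Nn\varepsilon^n\ls(e\lambda)^n$ and $\varepsilon^{-2}\ls e^{2n}$ we conclude that
$$Q\ls\big(C\sqrt p\,\lambda e^{-\lambda}\big)^n.$$
Finally, write $\lambda=\lambda_p+v$ with $v\gr u$. Then $\sqrt p\,\lambda e^{-\lambda}=e^{-v}\lambda/\ln p\ls(1+v)e^{-v}$. Hence $Q\ls e^{-vn/2}\ls e^{-un/2}$ if $u$ exceeds an absolute constant.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Half-spaces that touch the depth region}\label{section-4}
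%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we assume in addition that $p\gr p_0$ and that $f$ is a positive Schwartz function. We extend $t$ to $\R^n\setminus\{0\}$ as a positively $1$-homogeneous function, so that $\mu(\langle\cdot,u\rangle\gr t(u))=e^{-p}$. By the implicit function theorem $t$ is smooth, and hence $r$ is continuous. Each $\Psi_\theta$ is strictly decreasing, so
$$T_p(\mu)=\{z\in\R^n:\langle z,u\rangle\ls t(u)\hbox{ for all }u\neq0\}.$$
The function $t$ need not be convex. The directions that matter to us form the compact set
$$\Theta=\{\theta\in S^{n-1}:H_\theta\cap T_p(\mu)\neq\varnothing\}.$$
We show that $\Theta$ alone accounts for the bound \eqref{eq:tau-total}, up to a factor $C^n$. As in the Alexandrov--Bakelman--Pucci method, the argument combines the area formula on a contact set with a one-sided bound for the Hessian.

\begin{proposition}\label{prop:contact}
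We have $\tau(\Theta)\gr(c\sqrt p)^n$.
\end{proposition}

\begin{proof}
Let $\theta\in\Theta$ and $z\in H_\theta\cap T_p(\mu)$. The function $u\mapsto t(u)-\langle z,u\rangle$ is non-negative and vanishes at $\theta$. Thus $z=\nabla t(\theta)$ and $\nabla^2t(\theta)$ is positive semidefinite. By homogeneity, $\nabla^2t(\theta)\theta=0$. Writing $\Sigma=\Sigma_{\theta,t(\theta)}$, we claim that
\begin{equation}\label{eq:hessian}
\langle\nabla^2t(\theta)v,v\rangle\ls20\,r(\theta)\langle\Sigma v,v\rangle,\qquad v\in\theta^\perp.
\end{equation}

Fix $v\in\theta^\perp\setminus\{0\}$. By Lemma~\ref{lem:normal}, $s_0:=\langle b_\theta-z,\theta\rangle\gr1/(4r(\theta))$. Choose $w\in v+\R\theta$ with $\langle b_\theta-z,w\rangle=0$. Let $F(s,y)$ be the density of $(\langle X_1-z,\theta\rangle,\langle X_1-z,w\rangle)$, a positive log-concave Schwartz function on $\R^2$, and set
$$g=\int_\R F(0,y)\,dy=g_\theta(t(\theta)),\qquad m(s)=\int_\R y^2F(s,y)\,dy.$$
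The function $\phi(a)=t(\theta+aw)-\langle z,\theta+aw\rangle$ satisfies $\phi(0)=\phi'(0)=0$ and $\phi''(0)=\langle\nabla^2t(\theta)v,v\rangle$. By the definition of $t$,
$$\int_\R\int_{\phi(a)-ay}^\infty F(s,y)\,ds\,dy=e^{-p}\qquad\hbox{for all }a\in\R.$$
Differentiating once and twice at $a=0$ we get
\begin{equation}\label{eq:variation}
\int_\R yF(0,y)\,dy=0\qquad\hbox{and}\qquad g\,\phi''(0)=-m'(0).
\end{equation}
On $H(t(\theta),\theta)$ we have $\langle x-z,w\rangle=\langle x-z,v\rangle$. So the first identity, which is Dupin's classical property of floating bodies, shows that $m(0)=g\langle\Sigma v,v\rangle$.

By the choice of $w$, the restriction of $F$ to the half-plane $\{s\gr0\}$ has barycenter $(s_0,0)$. From \eqref{eq:fradelizi} we get $F(s_0,0)\gr e^{-2}F(0,y)$ for every $y$. Hence, for $0\ls a<1$,
$$F(as_0,(1-a)y)\gr F(s_0,0)^aF(0,y)^{1-a}\gr e^{-2a}F(0,y).$$
Multiplying by $y^2$ and integrating, we obtain $m(as_0)\gr(1-a)^3e^{-2a}m(0)$, with equality at $a=0$. It follows that $-m'(0)\ls5m(0)/s_0\ls20r(\theta)m(0)$. Together with \eqref{eq:variation}, this proves \eqref{eq:hessian}.

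Since $g=e^{-p}r(\theta)$, inequality \eqref{eq:hessian} and Lemma~\ref{lem:section} give
$$0\ls\det\big(\nabla^2t(\theta)|_{\theta^\perp}\big)\ls(20r(\theta))^{n-1}\det\Sigma\ls C^nr(\theta)^{n-3},\qquad\theta\in\Theta.$$
This determinant is the Jacobian of $\nabla t:S^{n-1}\to\R^n$. By compactness of the sphere, each boundary point $z$ of $T_p(\mu)$ satisfies $\langle z,\theta\rangle=t(\theta)$ for some $\theta$, so $\nabla t(\Theta)$ contains the boundary of $T_p(\mu)$. We now apply, in this order, \eqref{eq:vol-T} with the isoperimetric inequality, the area formula, and H\"older's inequality:
$$(c\sqrt p)^{n-1}\ls\frac{\vol_{n-1}({\rm bd}(T_p(\mu)))}{n\omega_n}\ls C^n\int_\Theta r^{n-3}\,d\sigma\ls C^n\tau(\Theta)^{\frac{n-3}n}.$$
As $n\gr6$, the proposition follows.
\end{proof}

Next we bound from above the measure of the directions in which the half-space overlaps a given one. Let $\rho(\theta,\theta')=e^p\mu(H_\theta\cap H_{\theta'})\in[0,1]$.

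\begin{lemma}\label{lem:overlap}
For every $\theta\in S^{n-1}$, $0<s\ls\frac12$ and $1\ls q\ls p$,
$$\tau\big(\{\theta':\rho(\theta,\theta')\gr1-s\}\big)\ls C^ns^{n-1}\qquad\hbox{and}\qquad\tau\big(\{\theta':\rho(\theta,\theta')\gr e^{-q}\}\big)\ls(C\sqrt q)^n.$$
\end{lemma}

\begin{proof}
We begin with the second inequality. The measure $\mu(\,\cdot\mid H_\theta)$ has density at most $e^p\|f\|_\infty\ls C^n$. If $\rho(\theta,\theta')\gr e^{-q}$ and $0<a\ls1$, then $a\ell_{\theta'}$ satisfies \eqref{eq:slopes} for this measure, by Lemma~\ref{lem:normal}(i). It remains to use Lemma~\ref{lem:slopes} and \eqref{eq:tau}.

For the first inequality we enlarge $H_\theta$. The mean of $\ell_\theta$ under $\mu(\,\cdot\mid\ell_\theta\gr-u)$ is continuous in $u$ and positive at $u=0$. As $u\to\infty$ it tends to $\ell_\theta(0)$, which is negative by Gr\"unbaum's lemma. So we can choose $u>0$ for which the barycenter of $\nu=\mu(\,\cdot\mid\ell_\theta\gr-u)$ lies on the boundary of $H_\theta$. Gr\"unbaum's lemma for $\nu$ gives
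$$e^{-p}\ls\mu(\ell_\theta\gr-u)\ls e^{1-p}.$$
Let $A=\Cov(\nu)^{1/2}$. Since $\|f_\nu\|_\infty\ls C^n$, we have $\det A\gr c^n$ by \eqref{eq:entropy}.

Suppose that $\rho(\theta,\theta')\gr1-s$, and put $\zeta=A\nabla\ell_\theta$ and $\zeta'=A\nabla\ell_{\theta'}$. By Lemma~\ref{lem:normal}(i),
$$\nu(0\ls\ell_{\theta'}\ls1)\gr e^{p-1}\big(\mu(H_\theta\cap H_{\theta'})-\mu(\ell_{\theta'}\gr1)\big)\gr\frac1e\Big(\frac12-\frac1e\Big).$$
Under $\nu$, the variable $\ell_{\theta'}$ is log-concave with standard deviation $|\zeta'|$, so its density is at most $C/|\zeta'|$. Therefore $|\zeta'|\ls C$.

We estimate the angle $\alpha$ between $\zeta$ and $\zeta'$ by an argument familiar from learning theory (see \cite{BL}). In the coordinates $y=A^{-1}(x-{\rm bar}(\nu))$ the measure $\nu$ is isotropic, $H_\theta=\{\langle y,\zeta\rangle\gr0\}$, and $H_{\theta'}=\{\langle y,\zeta'\rangle\gr d\}$ for some $d\in\R$. According to the sign of $d$, the symmetric difference $H_\theta\triangle H_{\theta'}$ contains one of the wedges
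$$\{y:\langle y,\zeta\rangle>0>\langle y,\zeta'\rangle\},\qquad\{y:\langle y,\zeta'\rangle>0>\langle y,\zeta\rangle\}.$$
The marginal of $\nu$ on a plane containing $\zeta$ and $\zeta'$ has density at least $c$ on $cB_2^2$, so each wedge has measure at least $c\alpha$. On the other hand, $\nu(H_\theta\triangle H_{\theta'})\ls2s$. Hence $\alpha\ls Cs$.

Consequently, all the segments $[0,\zeta']$ lie in one cylinder with axis $\R\zeta$, length $C$ and radius $Cs$. Its image under $A^{-1}$ has volume at most $C^n\omega_{n-1}s^{n-1}$. Since $\omega_{n-1}\ls n\omega_n$, the result follows from \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:overlap}$]
Let $\overline\tau(E)=\tau(E\cap\Theta)/\tau(\Theta)$, and take $H'=H_{\theta'}$ with $\theta'$ distributed according to $\overline\tau$. Dividing the bounds of Lemma~\ref{lem:overlap} by the bound of Proposition~\ref{prop:contact} we get \eqref{eq:near} and \eqref{eq:far}.
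\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deep points outside the random polytope}\label{section-5}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In the next two propositions we keep the assumptions of Section~\ref{section-4} and study the random variable
$$R=\min_{\theta\in\Theta}\sum_{i=1}^Nw_\theta(X_i),\qquad\hbox{where }w_\theta=(\ell_\theta)_+^2.$$
It vanishes when some $H_\theta$ with $\theta\in\Theta$ contains no sample point. We fix $q=p^{1/3}$.

\begin{proposition}\label{prop:second}
There is an absolute constant $C_0>0$ such that, if $p_0\ls p\ls n$ and
\begin{equation}\label{eq:N-small}
N\ls(\lambda_p-C_0-1)\,ne^p,
\end{equation}
then $\PP(R=0)\gr\exp(-pne^{-q})$.
\end{proposition}

\begin{proof}
Let $C_1\gr1$ be the constant in \eqref{eq:near} and \eqref{eq:far}, and put $C_0=2+\ln(2C_1)$, $\lambda=\lambda_p-C_0$ and $\varepsilon=e^{-p}$. For $p\gr p_0$ we have $\frac12\ln p\ls\lambda\ls\ln p$ and $N\varepsilon/(1-\varepsilon)^2\ls\lambda n$. Consider
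$$Y=\overline\tau\big(\{\theta:X_i\notin H_\theta\hbox{ for all }i\ls N\}\big).$$
Then $\E Y=(1-\varepsilon)^N$. A sample point avoids $H_\theta\cup H_{\theta'}$ with probability $1-2\varepsilon+\varepsilon\rho(\theta,\theta')\ls(1-\varepsilon)^2+\varepsilon\rho(\theta,\theta')$. Therefore
$$\frac{\E Y^2}{(\E Y)^2}\ls\sup_\theta\int e^{\lambda n\rho(\theta,\theta')}\,d\overline\tau(\theta').$$
We fix $\theta$ and split the integral according to the value of $\rho=\rho(\theta,\theta')$.

The set $\{\rho<e^{-q}\}$ contributes at most $\exp(\lambda ne^{-q})$. By \eqref{eq:far}, the set $\{e^{-q}\ls\rho<\frac12\}$ contributes at most
$$\big(C_1p^{-1/3}e^{\lambda/2}\big)^n\ls\big(C_1p^{-1/12}\sqrt{\ln p}\big)^n\ls e^{-n}.$$
By \eqref{eq:near}, the set $\{\rho\gr\frac12\}$ contributes
\begin{align*}
e^{\lambda n}\int_0^\infty\lambda n\,e^{-\lambda ns}\,\overline\tau\big(1-\rho\ls\min\{s,\tfrac12\}\big)\,ds
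&\ls\Big(\frac{C_1e^\lambda}{\sqrt p}\Big)^n\frac{(n-1)!}{(\lambda n)^{n-1}}\\
&\ls\lambda\Big(\frac{C_1e^\lambda}{\lambda\sqrt p}\Big)^n\ls\lambda\,(2C_1e^{-C_0})^n\ls e^{-n}.
\end{align*}
Here we used $e^\lambda=e^{-C_0}\sqrt p\,\ln p\ls2e^{-C_0}\lambda\sqrt p$ and $\lambda\ls e^n$. The three contributions add up to at most $\exp(\lambda ne^{-q}+2e^{-n})\ls\exp(pne^{-q})$. By the Cauchy--Schwarz inequality, $\PP(R=0)\gr\PP(Y>0)\gr(\E Y)^2/\E Y^2$.
\end{proof}

\begin{proposition}\label{prop:R}
If $p_0\ls p\ls n$ and \eqref{eq:N-small} holds, then $\PP(R\gr n/p^7)\ls\exp(-n^{1/80})$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:normal}(i),
\begin{equation}\label{eq:moments}
\int w_\theta^k\,d\mu\ls(2k)!\,e^{-p},\qquad\theta\in S^{n-1},\ k=1,2,\ldots
\end{equation}
Let $\theta_*$ be a minimizer in the definition of $R$. Replacing $X_i$ with an independent copy $X_i'$ increases $R$ by at most $w_{\theta_*}(X_i')$. As $24Ne^{-p}\ls pn$, we may apply (P1) to $Z=-R$ with $v=pn$ and $u=\E R$. This gives $\PP(R=0)\ls\exp(-(\E R)^2/(4pn))$. Comparing with Proposition~\ref{prop:second}, we find that
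\begin{equation}\label{eq:ER}
\E R\ls2pn\,e^{-q/2}\ls\frac n{p^7}\exp(-p^{1/4}).
\end{equation}
If $p\gr n^{1/20}$, the proposition follows from Markov's inequality.

Assume that $p<n^{1/20}$. Let $\E_i$ denote conditional expectation given $X_1,\ldots,X_i$, and let $d_i=\E_iR-\E_{i-1}R$. Let $R_i$ be defined like $R$, but without the $i$-th summand. Then $R_i$ does not depend on $X_i$, so $d_i=(\E_i-\E_{i-1})(R-R_i)$. Also $0\ls R-R_i\ls w_{\theta_i}(X_i)$, where $\theta_i$ is a minimizer for $R_i$, chosen as a function of the other sample points. Hence \eqref{eq:moments} gives $\E_{i-1}|d_i|^k\ls2^k(2k)!\,e^{-p}$, and (P2) shows that
$$\|R-\E R\|_k\ls Ck^3\sqrt{pn},\qquad k=2,3,\ldots$$
By \eqref{eq:ER} we have $\E R\ls n/(2p^7)$. Taking $k=\lceil n^{1/30}\rceil$ we obtain
$$\PP(R\gr n/p^7)\ls\big(Ck^3p^{15/2}n^{-1/2}\big)^k\ls\big(Cn^{-1/40}\big)^k\ls e^{-k},$$
which is stronger than the required bound.
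\end{proof}

We now have, with high probability, a half-space that touches $T_p(\mu)$ and that the sample penetrates very little. The sample points that do enter it will be harmless, because a convex combination that lands in $T_{p+1}(\mu)$ must have well-spread coefficients. This is a restricted isometry estimate of the kind proved in \cite{ALPT-RIP}. We derive the form that we need from (P3), using the block decomposition of \cite{CRT}.

\begin{lemma}\label{lem:spread}
Let $p_0\ls p\ls n$ and $N\ls ne^{2p}$. With probability at least $1-2e^{-c\sqrt n}$, every $a\in\R^N$ satisfies
$$|a|\ls\frac C{\sqrt n}\left(\Big|\sum_{i=1}^Na_iX_i\Big|+p^2\|a\|_1\right).$$
\end{lemma}

\begin{proof}
If $p^4\gr n$, this follows from $|a|\ls\|a\|_1$. Let $p^4<n$. Adding sample points if necessary, we may assume that $N=\lfloor ne^{2p}\rfloor$; note that $N\ls e^{\sqrt n}$. Put $\Gamma a=\sum_ia_iX_i$ and $m=\lceil n/p^4\rceil\ls2n/p^4$, and call a vector sparse if it has at most $m$ non-zero coordinates. Since $\ln(eN/m)\ls3p$, (P3) shows that with probability at least $1-e^{-c\sqrt n}$,
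$$|\Gamma a|\ls C_2\sqrt n\,|a|\qquad\hbox{for all sparse }a,$$
where $C_2\gr1$ is an absolute constant.

For a fixed unit vector $a$, the random vector $\Gamma a$ is isotropic and log-concave, so its density is at most $C^n$ by \eqref{eq:slicing}. Hence $\PP(|\Gamma a|\ls2\delta\sqrt n)\ls e^{-2n}$ for an absolute constant $\delta\in(0,1)$. Take a $(\delta/C_2)$-net of size at most $(3C_2/\delta)^m$ in the unit sphere of each $m$-dimensional coordinate subspace. For $p\gr p_0$ these nets have at most $e^{3pm}(3C_2/\delta)^m\ls e^n$ points in total. So, outside a further event of probability $e^{-n}$, we have $|\Gamma a|\gr\delta\sqrt n\,|a|$ for all sparse $a$.

Given any $a\in\R^N$, write $a=a^0+a^1+\cdots$, where $a^0$ carries the $m$ coordinates of largest modulus, $a^1$ the next $m$, and so on. Then $|a^{j}|\ls\|a^{j-1}\|_1/\sqrt m$ for $j\gr1$, and hence $\sum_{j\gr1}|a^j|\ls p^2\|a\|_1/\sqrt n$. Moreover,
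$$\delta\sqrt n\,|a^0|\ls|\Gamma a^0|\ls|\Gamma a|+C_2\sqrt n\sum_{j\gr1}|a^j|\ls|\Gamma a|+C_2p^2\|a\|_1.$$
These two estimates prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:lower}$]
Assume first that $f$ is a positive Schwartz function, that $p_0\ls p\ls n$ and that \eqref{eq:N-small} holds. We claim that
\begin{equation}\label{eq:smooth}
\PP\big(K_N\supseteq T_{p+1/p}(\mu)\big)\ls\exp(-n^{1/100}).
\end{equation}
Outside an event of probability at most $\exp(-n^{1/80})+2e^{-c\sqrt n}\ls\exp(-n^{1/100})$, we have $R<n/p^7$ and the conclusion of Lemma~\ref{lem:spread} holds. Fix such a sample. Let $\theta\in\Theta$ be a minimizer for $R$, let $z\in T_p(\mu)\cap H_\theta$, and set
$$x=\Big(1-\frac1p\Big)z+\frac1p\,b_\theta.$$
Lemma~\ref{lem:normal}(ii) and the log-concavity of $\varphi_\mu$ give $\ell_\theta(x)\gr1/(4p)$ and $x\in T_{p+1/p}(\mu)$. In particular $|x|\ls Cp$, by \eqref{eq:radius}. If $x$ were a convex combination $\sum_ia_iX_i$, then Lemma~\ref{lem:spread} would give $|a|\ls Cp^2/\sqrt n$, and so
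$$\frac1{4p}\ls\ell_\theta(x)=\sum_{i=1}^Na_i\ell_\theta(X_i)\ls|a|\sqrt R\ls Cp^{-3/2}.$$
This is impossible for $p\gr p_0$. Thus $x\notin K_N$, which proves \eqref{eq:smooth}.

Now let $\mu$ be any isotropic log-concave probability measure. We prove the theorem with the constant $\max\{C_0+3,\lambda_{p_0+1}\}$. The hypothesis on $N$ then forces $p>p_0+1$. Let $p'=p-2/p$. We have $p'\gr p_0$, $p'+1/p'<p$ and, provided that $p_0$ was chosen large enough,
$$N\ls(\lambda_p-C_0-3)\,ne^p\ls(\lambda_{p'}-C_0-1)\,ne^{p'}.$$
Let $\mu_\delta$ be the distribution of $(X_1+\delta G)/\sqrt{1+\delta^2}$, where $G$ is an independent standard Gaussian vector. This measure is isotropic and log-concave. Its density is a positive Schwartz function, because $f$ decays exponentially. The total variation distance $\gamma_\delta=\sup_E|\mu_\delta(E)-\mu(E)|$ tends to $0$ as $\delta\to0$.

Since $|\varphi_{\mu_\delta}-\varphi_\mu|\ls\gamma_\delta$, we have $T_{p'+1/p'}(\mu_\delta)\subseteq T_p(\mu)$ for small $\delta$. The laws of the samples of size $N$ from $\mu$ and $\mu_\delta$ are at distance at most $N\gamma_\delta$. Applying \eqref{eq:smooth} to $\mu_\delta$ and $p'$ we get
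$$\PP\big(K_N\supseteq T_p(\mu)\big)\ls\exp(-n^{1/100})+N\gamma_\delta,$$
and we let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:depth}$]
Let $C_3\gr2$ be a constant for which Theorems~\ref{th:lower} and~\ref{th:upper} both hold. Put $L=\ln(N/n)$ and define $p_\pm$ by
$$N=\big(\lambda_L\pm(C_3+1)\big)\,ne^{p_\pm}.$$
If $N/n$ is large enough then $3\ls L/2\ls p_\pm\ls L\ls n$ and $|\lambda_{p_\pm}-\lambda_L|\ls1$. So, with the stated probability, $K_N$ contains $T_{p_+}(\mu)$ and does not contain $T_{p_-}(\mu)$. On this event $e^{-p_-}\ls\sup_{x\notin K_N}\varphi_\mu(x)\ls e^{-p_+}$. The last assertion holds because $p_\pm=L-\ln\ln L+\ln2+o(1)$.
\end{proof}

\begin{remark}[$\varepsilon$-nets]
If the sample meets every closed half-space of measure at least $e^{-p}$, then $K_N\supseteq T_p(\mu)$. Conversely, if $K_N\supseteq T_{p+1}(\mu)$ then $K_N$ contains all the points $b_\theta$, and so the sample meets every $H_\theta$. Therefore, for every log-concave measure on $\R^n$ and $e^{1-n}\ls\varepsilon\ls c$, the number of random points needed to form an $\varepsilon$-net for half-spaces has order exactly $\frac n\varepsilon\ln\ln\frac1\varepsilon$.
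\end{remark}

\begin{remark}[The assumptions]
Theorem~\ref{th:lower} does not extend to all measures. For the rotationally invariant Cauchy measure we have $T_p(\mu)=\cot(\pi e^{-p})B_2^n\subseteq\frac12T_{p+1}(\mu)$ when $p\gr3$. By \cite[Theorem~24]{HLO}, $N\gr12ne^{p+1}$ then gives $K_N\supseteq T_p(\mu)$ with probability at least $1-e^{-n}$.

Some upper bound on $p$ in terms of $n$ is also necessary in both theorems. If $n=1$, the inclusion fails with probability at most $2(1-e^{-p})^N$, so Theorem~\ref{th:lower} is false for large $p$. The uniform measure on a disc has at least $ce^{p/3}$ disjoint caps of measure $e^{-p}$, all of which touch $T_p(\mu)$. By the coupon collector bound, $cpe^p$ points are needed to meet all of them, so Theorem~\ref{th:upper} is false for $n=2$ and large $p$.
\end{remark}

\end{document}
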